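# Binary Classification of Noisy Gaussian Mixtures with Unknown Covariance: Optimal Error, Regularization and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much is known about interpolating and regularized classifiers on Gaussian mixtures with corrupted labels. Far less is known about the smallest error that *any* algorithm can achieve when the covariance is anisotropic and its orientation is unknown. We determine this error exactly when the dimension and the sample size grow proportionally. The result covers every well-conditioned spectrum, every alignment of the mean with the eigenvectors, and all but countably many noise levels. The answer is a scalar variational formula. The mean and the covariance enter it only through the density of the eigenvalue distribution of the Gram matrix with respect to the spectral measure of the labels. We deduce that, outside a degenerate case, the min-norm interpolator and all ridge classifiers are strictly suboptimal. We also show that the optimal error can jump at a critical noise level, even when the covariance is a rank-one perturbation of the identity.

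## 1 Introduction

### 1.1 Motivation

Overparameterized classifiers can fit corrupted labels and still predict well. The Gaussian mixture model (GMM) is a standard setting in which to study this. Wang and Thrampoulidis (2020) bounded the errors of the max-margin classifier, the min-norm interpolator and ridge classifiers in this model. They found that the comparison between these methods depends on how the mean interacts with the covariance. They treated label noise for isotropic data, and later work extended such bounds to noisy anisotropic data (Hashimoto et al., 2025; Tsigler et al., 2025).

These results concern particular algorithms. When the dimension is comparable to the sample size, the error of the oracle that knows the distribution is out of reach, so it cannot tell us how good those algorithms are. An optimal learner must infer the covariance, the mean and the clean labels together, and it can estimate none of them consistently. We therefore ask: *What is the smallest error achievable from noisy labels when the covariance is unknown? Does interpolation or ridge regularization attain it? Does it degrade gradually as the noise increases?*

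### 1.2 Contributions and novelty

*(i) Optimal error (Section 3).* We compute the limiting optimal error over all algorithms, linear or not. We also compute the mutual information between the data and the clean labels, including the case with no labels at all.

*(ii) The role of regularization (Section 4).* We give an error floor for all spectral filters, including averaging, ridge and interpolation. Outside a degenerate case it lies strictly above the optimum.

*(iii) A phase transition (Section 5).* We give overparameterized mixtures whose optimal error jumps from arbitrarily small to more than $0.02$ at a critical noise level.

There are two technical obstacles. First, the unknown eigenvectors form a nuisance parameter with order $n^2$ degrees of freedom, and integrating them out gives no usable likelihood. We prove that this likelihood can be replaced by a function of one quadratic form in the labels. Second, the resulting posterior is a planted Ising model with dependent, rotation-invariant couplings. We solve it at all signal strengths.

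**Notation.** $\Phi$ is the standard normal distribution function, $|\cdot|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones vector. Logarithms are natural.

## 2 Learning model

### 2.1 Data model

Labels $y_i$ are uniform on $\{\pm1\}$, and $x_i=y_i\eta+q_i\in\mathbb R^p$ with independent $q_i\sim\mathcal N(0,\Sigma)$. In matrix form,
$$X=y\eta^T+Q\in\mathbb R^{n\times p},\qquad K:=XX^T/n .$$
The learner observes $X$ and the vector $y_c$ obtained by flipping each label independently with probability $\gamma$. Let $\lambda_j$ be the eigenvalues of $\Sigma$, and let $\eta_j$ be the coordinates of $\eta$ in its eigenbasis.

**Assumption 1.** All $\lambda_j$ lie in a fixed compact subset of $(0,\infty)$. As $n\to\infty$, weakly,
$$\frac1n\sum_j\delta_{\lambda_j}\to H,\qquad \sum_j\eta_j^2\,\delta_{\lambda_j}\to\pi ,$$
where $H$ and $\pi$ are finite nonzero measures.

Thus $p/n\to\kappa:=H(\mathbb R)$ and $\eta^T\Sigma^{-1}\eta\to\Delta:=\int\lambda^{-1}d\pi$. No relation between $H$ and $\pi$ is imposed, so the mean may lie along isolated spikes.

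### 2.2 Classification error

An algorithm is any randomized function $\hat y(X,y_c,x_0)$ that predicts the clean label $y_0$ of a fresh point $x_0$. Define
$$\mathcal R_n^*(\gamma):=\inf_{\hat y}\ \sup_{R\in O(p)}\ \mathbb P_{R\eta,\,R\Sigma R^T}(\hat y\ne y_0).$$
The algorithm may know everything about $(\eta,\Sigma)$ except its orientation. Measured against a corrupted test label, the optimal error is $\gamma+(1-2\gamma)\mathcal R_n^*$.

An algorithm that is invariant under rotations of the features has the same error for every $R$. For such algorithms, $\mathcal R_n^*$ is a lower bound on the instance $(\eta,\Sigma)$ itself. Examples are the SVM, ridge classifiers, and fully connected networks trained by gradient descent from an isotropic Gaussian initialization.

### 2.3 Key summary quantities

Let $(k_i,v_i)$ be the eigenpairs of $K$.

**Lemma 1.** *Weakly in probability, $\frac1n\sum_i\delta_{k_i}\to\rho$ and $\frac1n\sum_i(v_i^Ty)^2\delta_{k_i}\to\nu$. The Stieltjes transforms $m$ of $\rho$ and $m_\nu$ of $\nu$ satisfy*
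$$z=-\frac1m+\int\frac{\lambda\,dH}{1+\lambda m},\qquad \frac1{m_\nu}=\frac1m+\int\frac{d\pi}{1+\lambda m}.\tag{1}$$
*The density $D:=d\rho/d\nu$ exists, and $\int D\,d\rho\le1+\Delta$.*

The features enter our results only through the law of $D$ under $\rho$. For $t,s\ge0$ and $E\in(0,1]$ put
$$\mathcal E(t):=\int\frac{d\rho}{D+t},$$
$$\Psi(E):=\frac12\max_{t\ge0}\Big\{\int\log(D+t)\,d\rho-tE\Big\}+\frac{\log E+1-E}2,\qquad\Psi(0):=0,$$
$$\Psi^*(s):=\max_{0\le E\le1}\{\Psi(E)-sE/2\}.$$

The label noise enters through a scalar problem. For a single pair $(y,y_c)$ and an independent $g\sim\mathcal N(0,1)$, let
$$i_\gamma(s):=I(y;\,y_c,\sqrt s\,y+g),\qquad \operatorname{mmse}_\gamma(s):=\mathbb E\operatorname{Var}(y\mid y_c,\sqrt s\,y+g).$$
The I-MMSE identity (Guo et al., 2005) gives $\operatorname{mmse}_\gamma=2i_\gamma'$.

## 3 Optimal classification error

**Theorem 1.** *Let Assumption 1 hold. For all but countably many $\gamma\in(0,1/2)$, the function $i_\gamma+\Psi^*$ has a unique minimizer $s_*$ on $[0,\infty)$. For every $\gamma\in(0,1/2)$ at which it does,*
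$$\lim_{n\to\infty}\mathcal R_n^*(\gamma)=\Phi(-\sqrt{s_*}).$$
*Moreover, there is $t_*>0$ such that*
$$\operatorname{mmse}_\gamma(s_*)=\mathcal E(t_*)=\frac1{1+s_*+t_*}.\tag{2}$$

The oracle error is $\Phi(-\sqrt\Delta)$, so $s_*$ is the part of the signal-to-noise ratio that can be learned. System (2) may have several solutions, and the minimization selects the correct one. As $\gamma\to0$, (2) gives $s_*\to\int D\,d\rho-1$, the $\chi^2$-divergence of $\rho$ from $\nu$.

**Remark 1 (Isotropic case).** For $\Sigma=I$, (1) gives $D(x)=1+\Delta-\Delta x/(\kappa+\Delta)$. Then (2) reduces to $s=\Delta^2q/(\kappa+\Delta q)$ with $q=1-\operatorname{mmse}_\gamma(s)$. This is the equation of Lelarge and Miolane (2019), with flipped labels in place of missing ones.

Theorem 1 is deduced from a formula for more general supervision. Let $\Theta$ be a finitely supported law on $[0,1)$. Each label has an observed reliability $\theta_i\sim\Theta$ and is flipped with probability $(1-\theta_i)/2$. We regard the $\theta_i$ as part of $y_c$ and define $i_\Theta$ as above. We also allow an extra observation $u=\sqrt t\,y+z$, where $z\sim\mathcal N(0,I_n)$.

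**Theorem 2.** *Under Assumption 1, for every such $\Theta$ and every $t\ge0$,*
$$\lim_{n\to\infty}\frac1nI(y;K,y_c,u)=\min_{s\ge0}\{i_\Theta(s+t)+\Psi^*(s)\}.$$

Under a uniformly random orientation, $K$ carries all the information in $X$ about $y$. The choice $\Theta=\delta_0$, $t=0$ therefore gives the mutual information for clustering with unknown covariance.

## 4 On the role of regularization

Consider classifiers $\operatorname{sign}(w^Tx_0)$ with $w=X^Tf(K)y_c$, for a fixed positive continuous $f$. Averaging is $f=1$, and ridge is $f(x)=1/(x+\tau)$. For $\kappa>1$ the spectrum of $K$ stays away from zero, so the min-norm interpolator $f(x)=1/x$ is included too. Set
$$t_0:=\frac{(1-2\gamma)^2}{4\gamma(1-\gamma)},\qquad s_{\rm lin}:=\frac1{\mathcal E(t_0)}-1-t_0 .$$

**Corollary 1.** *In the setting of Theorem 1, every such classifier has error at least $\Phi(-\sqrt{s_{\rm lin}})-o(1)$. Unless $D$ is $\rho$-a.e. constant, $s_{\rm lin}<s_*$.*

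The gap has a simple source. A spectral filter would perform equally well if the clean labels were Gaussian. The optimal rule uses the fact that they are binary to correct the corrupted ones, which raises $t_0$ to $t_*$.

## 5 A phase transition in the noise level

**Corollary 2.** *For every $\varepsilon>0$ there are a sequence satisfying Assumption 1, with $\kappa>1$ and $\Sigma=I-\eta\eta^T$, and a number $\gamma_c\in[0.09,0.2]$ such that*
$$\limsup_n\mathcal R_n^*(\gamma)<\varepsilon\quad(\gamma<\gamma_c),\qquad\liminf_n\mathcal R_n^*(\gamma)>0.02\quad(\gamma_c<\gamma\le\tfrac12).$$

An arbitrarily small increase in label noise can thus multiply the best possible error by an arbitrarily large factor.

## 6 Proofs outline

The full proofs are in the Appendix. They rest on three lemmas.

**Removing the unknown eigenvectors.** The first lemma says that conditional expectations given $K$ are approximately polynomial filters.

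**Lemma 2.** *Fix $y=\mathbf 1$. For every continuous $a$ and every $\varepsilon>0$ there is a polynomial $f$, depending only on $H,\pi,a,\varepsilon$, such that*
$$\limsup_n\frac1n\,\mathbb E\,\big|\,\mathbb E[Qa(\Sigma)\eta\mid K]-f(K)\mathbf 1\big|^2\le\varepsilon .$$

**Reduction to a quadratic form.** Let $I_{\rm sph}(r)$ denote $I(y;K)$ when $y$ is uniform on the sphere of radius $r$. Lemma 2 identifies the best estimator of Gaussian labels, and integrating its error gives the following.

**Lemma 3.** *There are $r_n$ with $r_n-\sqrt n\to0$ and $I_{\rm sph}(r_n)/n\to\frac12\int\log D\,d\rho$.*

Up to an arbitrarily small error, this much information is already contained in the norms of $y$ on finitely many spectral subspaces of $K$. This lets us replace $K$ by a simpler observation.

**The quadratic model.** Fix finite probability vectors $(\rho_a)$ and $(\nu_a)$ with positive entries, and let $D_a=\rho_a/\nu_a$. Let $\mathbf D$ be the diagonal $n\times n$ matrix with $n_a$ entries equal to $D_a$, where $n_a/n\to\rho_a$. Given $y$, we observe $O\in SO(n)$ with density
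$$\det(\mathbf D)^{1/2}\,(y^TO^T\mathbf DOy/n)^{-n/2}\tag{3}$$
with respect to Haar measure. Equivalently, $Oy$ has the direction of an $\mathcal N(0,\mathbf D^{-1})$ vector, and $O$ is otherwise uniform. Define $\Psi_{\mathbf D}$ like $\Psi$, using $\sum_a\rho_a\log(D_a+t)$.

**Lemma 4.** *$\Psi_{\mathbf D}$ is continuous, concave and nondecreasing on $[0,1]$, and*
$$\frac1nI(y;O,y_c,u)\to\min_{s\ge0}\{i_\Theta(s+t)+\Psi_{\mathbf D}^*(s)\}.$$

Lemmas 3 and 4 give Theorem 2. Differentiating in $\Theta$ then identifies the posterior of an unlabeled point, which gives Theorem 1.

## 7 Discussion

### 7.1 Comparison to previous works

Chatterji and Long (2021), Wang and Thrampoulidis (2020), Hashimoto et al. (2025) and Tsigler et al. (2025) give finite-sample bounds for particular classifiers. Their results also cover $p\gg n$, which ours do not.

Minsker et al. (2021) obtain worst-case minimax bounds for clean labels, up to constants in the exponent. Buna et al. (2026) obtain minimax rates under label noise for decaying spectra. Dobriban and Wager (2018) and Lolas (2020) compute exact errors within families of shrinkage rules, for clean labels and an isotropically random mean. Davis et al. (2021) study the sample complexity of clustering with unknown covariance.

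The closest exact results over all algorithms are those of Lelarge and Miolane (2019) and Leger and Couillet (2024). They treat missing or uncertain labels with known isotropic covariance, where the data are a rank-one matrix plus independent noise. Theorem 1 removes both the isotropy and the knowledge of the eigenvectors.

### 7.2 Related techniques

Equations of the form (2) arise for spiked matrices with rotation-invariant noise. There they appear as replica predictions (Barbier et al., 2023) and as the state evolution of message passing (Dudeja et al., 2024). Rigorous free energies with rotation-invariant disorder include linear regression at high temperature (Li et al., 2024) and the unplanted Ising model (OpenAI, 2026). We do not use these results.

The last step of Lemma 4 is the adaptive interpolation of Barbier and Macris (2019). Appendix A uses the Fock space of free probability, and the function $V$ there is familiar from Biane (1997). Differentiating in an erasure probability, as in Appendix D, is a standard device in coding theory.

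## 8 Future work

The rule that attains Theorem 1 is a posterior mean, and we do not show that it can be computed efficiently. We expect message passing to reach the smallest solution of (2), which would leave a computational gap whenever $s_*$ is larger. The regime $p/n\to\infty$ and the exceptional values of $\gamma$ are also not covered.

## References

- J. Barbier, F. Camilli, M. Mondelli, M. Sáenz (2023). Fundamental limits in structured principal component analysis and how to reach them. *PNAS*.
- J. Barbier, N. Macris (2019). The adaptive interpolation method. *Probab. Theory Relat. Fields*.
- P. Biane (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*
- A. Buna, S. X. Liu, P. Rebeschini (2026). Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250.
- N. Chatterji, P. Long (2021). Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*.
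- D. Davis, M. Díaz, K. Wang (2021). Clustering a mixture of Gaussians with unknown covariance. Preprint.
- E. Dobriban, S. Wager (2018). High-dimensional asymptotics of prediction. *Ann. Statist.*
- R. Dudeja, S. Liu, J. Ma (2024). Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. Preprint.
- D. Guo, S. Shamai, S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- I. Hashimoto, S. Volgushev, P. Zwiernik (2025). Universality of benign overfitting in binary linear classification. arXiv:2501.10538.
- S. Janson (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- V. Leger, R. Couillet (2024). Asymptotic Bayes risk of semi-supervised learning with uncertain labeling. Preprint.
- M. Lelarge, L. Miolane (2019). Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. *CAMSAP*.
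- Y. Li, Z. Fan, S. Sen, Y. Wu (2024). Random linear estimation with rotationally-invariant designs. *IEEE Trans. Inf. Theory*.
- P. Lolas (2020). Regularization in high-dimensional regression and classification via random matrix theory. arXiv:2003.13723.
- S. Minsker, M. Ndaoud, Y. Shen (2021). Minimax supervised clustering in the anisotropic Gaussian mixture model. arXiv:2111.07041.
- OpenAI (2026). All-temperature pressure for orthogonally invariant Ising spin glasses. Preprint.
- F. Rubio, X. Mestre (2011). Spectral convergence for a general class of random matrices. *Statist. Probab. Lett.*
- A. Tsigler, L. Chamon, S. Frei, P. Bartlett (2025). Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966.
- K. Wang, C. Thrampoulidis (2020). Binary classification of Gaussian mixtures: abundance of support vectors, benign overfitting and regularization. arXiv:2011.09148.

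## Appendix A. Proof of Lemma 2

We represent polynomial functions of $Q$ in a limiting Hilbert space. Rotation invariance produces a family of vectors with zero conditional mean given $K$. We show that their orthogonal complement consists exactly of polynomial filters and their limits.

### A.1 The limiting space

Let $d\mu=\lambda^2dH$, and set
$$\mathcal F_0=L^2(\lambda\,d\pi)\oplus L^2(\mu),\qquad\mathcal F=\bigoplus_{k\ge0}L^2(\mu)^{\otimes k}\otimes\mathcal F_0 .$$
A vector $\xi\in\mathcal F$ consists of a bottom component $(a_\xi,b_\xi)\in\mathcal F_0$ and of *slices* $\xi_t\in\mathcal F$, obtained by fixing the first tensor variable at $t$. Thus $\|\xi\|^2=\|(a_\xi,b_\xi)\|^2+\int\|\xi_t\|^2d\mu(t)$.

Let $\Lambda$ multiply the bottom component by $\lambda$ and the slice $\xi_t$ by $t$. Let $\ell\xi=1\otimes\xi$, so that $\ell^*\xi=\int\xi_t\,d\mu$. Put
$$M=\Lambda+\ell,\qquad T=\Lambda+\ell+\ell^*,\qquad\omega=(1,1)\in\mathcal F_0 .$$
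Finite sums of tensors of continuous functions are called *elementary*. A *null vector* is a linear combination of vectors
$$g_1\otimes\dots\otimes g_k\otimes\Big[(\lambda g)\otimes\zeta-g\otimes M^*\zeta+\Big(\int g\,d\mu\Big)\zeta-\langle\zeta,\omega\rangle(0,g)\Big],\tag{4}$$
where $k\ge0$, the functions $g_i,g$ are continuous, and $\zeta$ is elementary.

**Lemma 5.** *The orthogonal complement $\mathcal J$ of the null vectors equals $\mathcal K:=\overline{\operatorname{span}}\{T^k\omega:k\ge0\}$.*

*Proof.* Taking $k=0$ and $k\ge1$ in (4) shows that $\xi\in\mathcal J$ if and only if, for $\mu$-a.e. $t$,
$$(M-t)\xi_t=\xi-b_\xi(t)\,\omega\qquad\text{and}\qquad\xi_t\in\mathcal J .\tag{5}$$
Hence $\omega\in\mathcal J$ and $\ell^*\mathcal J\subset\mathcal J$. Since $(M\xi)_t=t\xi_t+\xi$, also $M\mathcal J\subset\mathcal J$.

The slices of $M^k\omega$ are combinations of $M^j\omega$ with $j<k$. Therefore $\mathcal K=\overline{\operatorname{span}}\{M^k\omega\}\subset\mathcal J$, and slices of vectors in $\mathcal K$ lie in $\mathcal K$.

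Let $P$ be the projection onto $\mathcal J_0=\mathcal J\ominus\mathcal K$. This space is invariant under the self-adjoint operator $T$. For $\xi\in\mathcal J_0$ write $M_0\xi=PM\xi$ and $R_t\xi=P\xi_t$. Then
$$(M_0-t)R_t\xi=\xi,\qquad T\xi=M_0\xi+\int R_t\xi\,d\mu(t).\tag{6}$$
Moreover,
$$\int\|R_{t_k}\cdots R_{t_1}\xi\|^2\,d\mu^{\otimes k}\to0\quad(k\to\infty),\tag{7}$$
because this integral is at most the squared norm of the levels $\ge k$ of $\xi$. We show in three steps that $\mathcal J_0=0$.

*Step 1: the spectrum of $M_0$.* Let $B(\xi,\xi')=\langle M_0\xi,\xi'\rangle-\langle\xi,M_0\xi'\rangle$. By (6) and the symmetry of $T$,
$$B(\xi,\xi')=\int\big(\langle\xi,R_t\xi'\rangle-\langle R_t\xi,\xi'\rangle\big)d\mu=\int B(R_t\xi,R_t\xi')\,d\mu .$$
Iterating and using (7) gives $B=0$. So $M_0$ is self-adjoint.

It has countably many eigenvalues. None is an atom of $\mu$, since at an atom $M_0-t$ is onto. Hence $R_t\xi=(M_0-t)^{-1}\xi$ for a.e. $t$. Define
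$$V(x)=\int\frac{d\mu(t)}{(x-t)^2},\qquad F(x)=x+\int\frac{d\mu(t)}{x-t}.$$
By (7), the integral of $V^k$ against any spectral measure of $M_0$ tends to zero. These measures are therefore carried by $\{V<1\}$. By (6), $T=F(M_0)$ on $\mathcal J_0$. By Cauchy–Schwarz, $F$ is 2-Lipschitz on $\{V<1\}$.

*Step 2: $M\mathcal J_0\subset\mathcal J_0$.* For $V(x)<1$, the operator $N_x\xi=\int(x-t)^{-1}\xi_t\,d\mu$ has norm at most $\sqrt{V(x)}$. Direct computation gives
$$F(x)-T=(I-N_x)(x-M).\tag{8}$$
Suppose the spectral measure of $\xi\in\mathcal J_0$ is carried by $\{V\le c^2\}$, where $c<1$. Such vectors are dense in $\mathcal J_0$. Split that part of the spectrum into $O(1/\varepsilon)$ pieces of diameter at most $\varepsilon$. Choose $x_i$ in each piece, and let $\xi=\sum_i\xi^i$ be the corresponding orthogonal decomposition.

By (8), $\|(M-x_i)\xi^i\|\le2\varepsilon\|\xi^i\|/(1-c)$. Summing over $i$ and using Cauchy–Schwarz gives $\|(I-P)M\xi\|=O(\sqrt\varepsilon)$. Now let $\varepsilon\to0$.

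*Step 3: conclusion.* An interval of length $\varepsilon$ that meets $\{V<1\}$ has $\mu$-mass at most $\varepsilon^2$. Hence $\mu\{V<1\}=0$. By Step 2, the map $\xi\mapsto b_\xi$ intertwines $M_0$ with multiplication by $\lambda$. So $b_\xi$ is supported on $\{V<1\}$, and it vanishes.

Next, $\langle M^k\xi,\omega\rangle=0$ for all $k$ gives $a_\xi=0$. Finally, $\int t^k\xi_t\,d\mu$ equals $(T-M)M^k\xi$ minus a polynomial in $M$ applied to $\xi$, so it lies in $\mathcal J_0$. Thus the slices of $\xi$ lie in $\mathcal J_0$. By induction every level of $\xi$ vanishes. ∎

### A.2 From the limiting space to the data

Take $\Sigma$ diagonal. For continuous $g$ let
$$A_g=Qg(\Sigma)Q^T/n,\qquad d_g=Qg(\Sigma)\eta .$$
Colons denote Wick ordering in the entries of $Q$. A product of two Wick-ordered monomials is the sum over all partial pairings between their factors. Its expectation is the sum over complete pairings (Janson, 1997, Chapter 3). On elementary vectors define, linearly,
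$$S\big(g_1\otimes\dots\otimes g_k\otimes(a,b)\big)=\ :\!A_{g_1}\cdots A_{g_k}(d_a+A_b\mathbf 1)\!:$$
Write $v\approx v'$ if $\mathbb E|v-v'|^2/n\to0$.

**Lemma 6.** *Let $\xi,\xi'$ be elementary.*

*(a) $\mathbb E\langle S\xi,S\xi'\rangle/n\to\langle\xi,\xi'\rangle$.*

*(b) With $c=\int\lambda\,dH$, we have $K\mathbf 1\approx S\omega+(c+\pi(\mathbb R))\mathbf 1$ and $KS\xi\approx S(T\xi+c\xi)+\langle\xi,\omega\rangle\mathbf 1$.*

*(c) If $\xi$ is a null vector, then $\mathbb E[S\xi\mid K]\approx0$.*

*Proof.* A *string* is a vector $A_{g_1}\cdots A_{g_k}v$, where $k\ge0$ and $v$ is $\mathbf 1$ or some $d_g$. A *scalar* is $\operatorname{tr}(A_{g_1}\cdots A_{g_k})/n$ or $v^T(\text{string})/n$, and must contain at least one $Q$. Let $Y$ be $n^{-e}$ times a string times $r$ scalars. We first show that
$$\mathbb E\,|:\!Y\!:|^2/n=O(n^{-2e-r}).\tag{9}$$

Suppose $Y$ has $k$ letters $A$ and $r'$ scalars of the second kind. A pairing between two copies of $Y$ merges the summation indices into classes.

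- A class of feature indices either contains two letters $d$ and sums to $O(1)$, or contains at least two letters $A$ and sums to $O(n)$. Feature indices thus contribute $O(n^k)$.
- Besides the coordinate index common to both copies, each copy has $k+r'$ sample indices. Every class not containing the common index meets both copies. Sample indices thus contribute at most $n^{k+r'+1}$.

The prefactor is $n^{-2(k+r+e)-1}$, which proves (9). We call $Y$ *negligible* if $e+r\ge1$.

(a) Apply the same count to two strings. A pairing contributes $o(1)$ unless three conditions hold: the common index forms its own class, every other sample class has two elements, and every $A$ lies in a feature class of exactly two letters $A$. Reading from the left, this forces the $j$th $Q$ of one string to pair with the $j$th $Q$ of the other. That pairing converges to the inner product in $\mathcal F$.

(b) We have
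$$K=\ :\!A_1\!:+\frac{\operatorname{tr}\Sigma}nI+\frac{\mathbf 1d_1^T+d_1\mathbf 1^T+|\eta|^2\mathbf 1\mathbf 1^T}n .$$
The first claim follows from (9).

For the second, expand $:\!A_1\!:S\xi$. The term with no pairing is $S\ell\xi$. Write a string as $UA_gW$ or $Ud_a$, where $U$ is a product of letters $A$. Pairing the right $Q$ of $A_1$ with the left $Q$ of $A_g$, with the right $Q$ of $A_g$, or with $d_a$ gives, respectively,
$$\frac{\operatorname{tr}U}nA_{\lambda g}W,\qquad\frac1nA_{\lambda g}U^TW,\qquad\frac{\operatorname{tr}U}nd_{\lambda a}.$$
Only the first and third with $U=I$ are not negligible, and they give $S\Lambda\xi$. Pairing in addition the two $Q$'s of the merged letter $A_{\lambda g}$ replaces it by $\int g\,d\mu+o(1)$. This gives $S\ell^*\xi+(\int b_\xi\,d\mu)\mathbf 1$.

Every other pairing of the leftmost $Q$ splits off a trace or costs a factor $1/n$. For example, $A_fUA_gW$ becomes $n^{-1}\operatorname{tr}(UA_{\lambda fg})W$ or $n^{-1}U^TA_{\lambda fg}W$. No pairing of the leftmost $Q$ makes a negligible term non-negligible.

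Similarly, $\mathbf 1^TS\xi/n\to0$ and $d_1^TS\xi/n\to\int a_\xi\lambda\,d\pi$ in $L^2$. By Gaussian hypercontractivity, all these errors vanish in every $L^q$. They therefore remain small after multiplication by $d_1$, or by powers of $K$. Adding the terms proves (b).

(c) Let $X_j,Q_j$ denote columns, and let $\partial_j$ be the gradient in $Q_j$. The vector field $X_j\cdot\partial_l-X_l\cdot\partial_j$ is divergence-free and preserves $K$. Its Gaussian adjoint therefore maps polynomials to variables with zero conditional mean given $K$.

Inside the colons, $\partial_l^*$ acts as multiplication by $Q_l/\lambda_l$, and multiplication by $Q_j$ acts as $Q_j+\lambda_j\partial_j$. Hence $\mathbb E[\,:\!\mathcal L_{jl}Y\!:\,\mid K]=0$ for every polynomial $Y$, where
$$\mathcal L_{jl}=(\lambda_j-\lambda_l)\,Q_j\!\cdot\!Q_l+\big(\lambda_j\eta_j\mathbf 1\!\cdot\!Q_l-\lambda_l\eta_l\mathbf 1\!\cdot\!Q_j\big)+\lambda_j^2\,Q_l\!\cdot\!\partial_j-\lambda_l^2\,Q_j\!\cdot\!\partial_l .$$

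By linearity, assume $S\zeta=\ :\!Qv\!:$, where $v=a(\Sigma)\eta$, or $v=h(\Sigma)Q^TW/n$ for a string $W$. Put $\Pi=A_{g_1}\cdots A_{g_k}$. Apply $\mathcal L_{jl}$ to $\Pi Q_j\,g(\lambda_j)v_l/n$ and sum over $j,l$. The four parts of $\mathcal L_{jl}$ contribute the following.

1. $\Pi(A_{\lambda g}Qv-A_gQ\Sigma v)$.
2. $\Pi d_{\lambda g}(\mathbf 1^TQv/n)-\Pi A_g\mathbf 1\,(\eta^T\Sigma v)$. This is negligible, except that $\eta^T\Sigma v\to\int a\lambda\,d\pi$ when $v=a(\Sigma)\eta$.
3. $(\int g\,d\mu+o(1))\,\Pi Qv$, from differentiating the displayed $Q_j$.
4. $-(\int h\,d\mu+o(1))\,\Pi A_gW$, from differentiating the displayed $Q^T$ when $v=h(\Sigma)Q^TW/n$.

All other derivatives are negligible. Indeed, $Q_l\cdot\partial_j$ turns $A_f$ into $f(\lambda_j)(Q_lQ_j^T+Q_jQ_l^T)/n$ and turns $d_f$ into $f(\lambda_j)\eta_jQ_l$. After summation, each such term splits off a trace or reverses a segment at a cost $1/n$. For example, if $\Pi=UA_fU'$, the third part gives
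$$UQv\cdot\frac1n\operatorname{tr}(U'A_{\lambda^2fg})+\frac1nUA_{\lambda^2fg}U'^TQv .$$
Derivatives that force $j=l$ also cost $1/n$. The surviving terms add up to $S$ applied to (4). ∎

*Proof of Lemma 2.* By Lemma 5, $(a,0)$ is the sum of a polynomial in $T$ applied to $\omega$, a null vector, and an elementary vector of norm at most $\sqrt\varepsilon$. Apply $S$. By Lemma 6(b) and induction, the first part is $\approx f(K)\mathbf 1$ for some polynomial $f$. Lemma 6(c) handles the second part, and Lemma 6(a) the third. ∎

## Appendix B. Proofs of Lemmas 1 and 3

**Limits of the spectral measures.** We use the standard deterministic equivalent (Rubio and Mestre, 2011). For $\operatorname{Im}z>0$, the resolvent $(Q^TQ/n-z)^{-1}$ may be replaced by $-z^{-1}(I+m\Sigma)^{-1}$ in traces against deterministic matrices of bounded trace norm. Here $m$ solves the Marchenko–Pastur equation, the first equation in (1).

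Rotate the samples so that $y=\sqrt n\,e_1$. Let $\sqrt n\,\bar x^T$ be the first row of $X$, and let $Q_-$ contain the other rows. Then $\bar x\sim\mathcal N(\eta,\Sigma/n)$ is independent of $Q_-$, and
$$1/(K-z)^{-1}_{11}=-z-z\,\bar x^T(Q_-^TQ_-/n-z)^{-1}\bar x .$$
Passing to the limit gives the second equation in (1). The same limits hold for any real label vector with $|y|^2/n\to1$.

**Gaussian labels.** Let $y\sim\mathcal N(0,I_n)$ and $u=\sqrt t\,y+z$ with $t>0$. Put $\mathcal E_n(t)=\mathbb E|y-\mathbb E[y\mid K,u]|^2/n$. For a polynomial $f$,
$$\frac1n|y-f(K)u|^2\to\int(1-\sqrt tf)^2d\nu+\int f^2d\rho .\tag{10}$$
The infimum of the right side over $f$ is $\int h/(1+th)\,d\rho$, where $h\,d\rho$ is the absolutely continuous part of $\nu$.

Revealing $X$ gives
$$\mathcal E_n(t)\ge(1+t+\eta^T\Sigma^{-1}\eta)^{-1}.\tag{11}$$
Hence $\int h/(1+th)\,d\rho\ge1/(1+t+\Delta)$, which implies $\int t/(1+th)\,d\rho\le1+\Delta$. Letting $t\to\infty$ completes the proof of Lemma 1, with $D=1/h$ $\rho$-a.e. The infimum in (10) is then $\mathcal E(t)$, and
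$$\mathcal E(t)\ge1/(1+t+\Delta).\tag{12}$$

Now condition on $u$, and put $\bar u=\sqrt t\,u/(1+t)$. Then $X=\bar u\eta^T+Q'$, where $Q'$ has independent $\mathcal N(0,\Sigma')$ rows and $\Sigma'=\Sigma+\eta\eta^T/(1+t)$. Also
$$\mathbb E[y\mid X,u]=\bar u+\frac{Q'\Sigma'^{-1}\eta}{1+t}.$$
Rotate $\bar u$ to a multiple of $\mathbf 1$. This gives the setting of Lemma 2 for the pair $(|\bar u|\eta/\sqrt n,\Sigma')$. That pair satisfies Assumption 1 by interlacing and the Sherman–Morrison formula.

Lemma 2 with $a=1/\lambda$ shows that $\mathbb E[y\mid K,u]$ is approximated arbitrarily well by vectors $f(K)u$. Together with (10), this gives
$$\mathcal E_n(t)\to\mathcal E(t).\tag{13}$$
By the I-MMSE identity, with domination from (11),
$$\frac1nI(y;K)=\frac12\int_0^\infty\Big(\frac1{1+t}-\mathcal E_n(t)\Big)dt\to\frac12\int\log D\,d\rho=:I_\infty .\tag{14}$$

**Partitions.** Partition $\mathbb R$ into finitely many cells with $(\rho+\nu)$-null boundaries and masses $\rho_a,\nu_a>0$. Put $D_a=\rho_a/\nu_a$. For each $\varepsilon>0$ we can arrange that
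$$\tfrac12\sum_a\rho_a\log D_a\ge I_\infty-\varepsilon .\tag{15}$$
Indeed, relative entropy is a supremum over partitions into intervals. Cells of zero $\rho$-mass can be merged into a cell $b$ of tiny positive $\rho$-mass, which exists because $\rho$ has a continuous part. The cost is at most $\rho_b\log(1/\nu_b)$. This is small, since $\rho_b^2\le(1+\Delta)\nu_b$.

Let $P_a$ be the spectral projection of $K$ for cell $a$, and define
$$J=\sum_aD_aP_a,\qquad L(K,y)=\det(J)^{1/2}\big(y^TJy/|y|^2\big)^{-n/2}.$$
Let $P_y$ be the law of $K$ given $y$, and let $\bar P$ be its average over the sphere of radius $r=|y|$. The average of $L$ over rotations of $K$ is one, so $L\bar P$ is a probability measure. If $r/\sqrt n\to1$, Lemma 1 gives
$$0\le\frac1n\mathrm{KL}(P_y\,\|\,L\bar P)=\frac{I_{\rm sph}(r)}n-\frac12\sum_a\rho_a\log D_a+o(1).\tag{16}$$

**Proof of Lemma 3.** By (15) and (16), $\liminf I_{\rm sph}(r)/n\ge I_\infty$ whenever $r/\sqrt n\to1$. For Gaussian $y$ we have $\mathbb EI_{\rm sph}(|y|)\le I(y;K)$. By (14), $I_{\rm sph}(|y|)/n\to I_\infty$ in probability. Since $|y|-\sqrt n$ converges in law to $\mathcal N(0,1/2)$, suitable $r_n$ exist. ∎

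## Appendix C. Proof of Lemma 4

**Step 1: the interpolation path.** For $\tau\in[0,1]$ let $D_a(\tau)=\tau D_a+c(\tau)>0$, where the smooth function $c$ is determined by $\sum_a\rho_a/D_a(\tau)=1$. Then $D_a(0)=1$ and $D_a(1)=D_a$. From now on $D_a$, $\mathbf D$ and $\nu_a=\rho_a/D_a$ are evaluated at $\tau$, and a dot denotes $\partial_\tau$. Differentiating the constraint gives
$$\sum_a\rho_a\dot D_a/D_a^2=0.\tag{17}$$

For $E\in[0,1]$, define $x\in[0,\infty]$ by $\sum_a\rho_a/(D_a+x)=E$, and set
$$G_\tau(E)=\frac12\sum_a\frac{\rho_a\dot D_a}{D_a+x}.$$
This function is smooth. The derivative $2G_\tau'(E)$ is the mean of $\dot D_a$ under weights proportional to $\rho_a/(D_a+x)^2$.

Increasing $x$ shifts these weights toward larger $D_a$, and hence toward larger $\dot D_a$. So $G_\tau$ is concave. By (17), $G_\tau'(1)=0$, so $G_\tau$ is nondecreasing. The envelope theorem gives $\int_0^1G_\tau\,d\tau=\Psi_{\mathbf D(1)}$. This proves the first claim of the lemma.

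Let $F_n(\tau,t)=I(y;O,y_c,u)/n$ in the model at time $\tau$. Then $F_n(0,t)=i_\Theta(t)$. The posterior of $y$ is proportional to $e^{U(\sigma)}$ on $\{\pm1\}^n$, where $w=O\sigma$ and
$$U(\sigma)=-\frac n2\log\frac{w^T\mathbf Dw}n+t\,\sigma\!\cdot\!y+\sqrt t\,\sigma\!\cdot\!z+\sum_i\log(1+\theta_iy_{c,i}\sigma_i).$$
With $Z=2^{-n}\sum_\sigma e^{U(\sigma)}$, we have $nF_n=\mathbb E[U(y)-\log Z]$.

**Step 2: concentration.** In this appendix, $\approx$ means that the expected absolute difference, integrated over any bounded set of $(\tau,t)$, tends to zero.

Let $\bar\sigma$ and $C$ be the posterior mean and covariance. Let $E_a$ be $1/n$ times the trace of block $a$ of $OCO^T$. Put $E=\sum_aE_a$ and $\bar E=\mathbb EE$. The standard derivative formulas for the Gaussian channel are
$$\partial_tF_n=\bar E/2,\qquad\partial_t\bar E=-\mathbb E\|C\|_F^2/n .$$
Hence $\int_0^\infty\mathbb E\|C\|_F^2\,dt\le n$, and $\|C\|_F/n\approx0$.

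Given the observations, $y$ and independent posterior samples $\sigma^1,\sigma^2,\dots$ are i.i.d. Let $w,w'$ be the images under $O$ of any two of them, and let $w_a$ denote block $a$. The known law of $Oy$ and the bound on $C$ give
$$|w_a|^2/n\approx\nu_a,\qquad w^T\mathbf Dw/n\approx1,\qquad w_a\!\cdot\!w_a'/n\approx q_a:=\nu_a-E_a.\tag{18}$$

We next show that $E\approx\bar E$. Couple all values of $\tau$ by starting from a Haar matrix and solving
$$\dot O=\tfrac1n(\alpha v^T-v\alpha^T)O,\qquad v=Oy,\qquad\alpha=-\tfrac12\mathbf D^{-1}\dot{\mathbf D}v.\tag{19}$$
Under this flow, $v(\tau)$ is proportional to $\mathbf D^{-1/2}v(0)$. The flow commutes with right multiplication by rotations fixing $y$. It therefore produces the law (3).

By sign symmetry we may fix $y=\mathbf 1$. The flow is $O(1)$-Lipschitz in Frobenius norm, and so is $\phi:=n^{-1}\log Z$ as a function of $O$. Apply the Poincaré inequalities on $SO(n)$ and for $z$, and bounded differences for the labels. This gives $\operatorname{Var}\phi=O(1/n)$.

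As a function of $r=\sqrt t$, $\phi+r^2$ is convex. Comparing derivatives with difference quotients then gives $\partial_r\phi\approx\mathbb E\partial_r\phi$. Now
$$\partial_r\phi=(2r\,\bar\sigma\!\cdot\!y+\bar\sigma\!\cdot\!z)/n,\qquad\bar\sigma\!\cdot\!y/n\approx1-E.$$
Gaussian integration by parts gives
$$\mathbb E(\bar\sigma\!\cdot\!z-r\operatorname{tr}C)^2=\mathbb E|\bar\sigma|^2+t\,\mathbb E\|C\|_F^2 .$$
Thus $\partial_r\phi\approx r(2-E)$, and $E\approx\bar E$.

**Step 3: rotations between blocks.** Take coordinates $k$ and $l$ in distinct blocks $a$ and $b$. Let $\delta$ be the infinitesimal left rotation of $O$ with $\delta w_k=w_l$ and $\delta w_l=-w_k$. Then
$$\delta U(\sigma)=-\frac n{w^T\mathbf Dw}(D_a-D_b)w_kw_l .$$
Invariance of Haar measure gives, for any smooth $f(w^1,w^2)$,
$$\mathbb E\Big[\delta f+f\cdot\big(\delta U(y)+\delta U(\sigma^1)+\delta U(\sigma^2)-2\,\delta U(\sigma^3)\big)\Big]=0 .$$

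Put $e=(w^1-w^2)/\sqrt2$ and $f=e_ke_l\chi$, where $\chi$ is a polynomial in the block norms $|e_c|^2/n\approx E_c$. Sum over $k,l$ and divide by $n^2$. The derivative of $\chi$ contributes $O(1/n)$.

By (18), $e_a\cdot w_a/n\approx\pm E_a/\sqrt2$ for $w=w^1,w^2$, and $e_a\cdot w_a/n\approx0$ for $w=Oy,w^3$. We obtain $\mathbb E[W_{ab}\chi]\approx0$, where
$$W_{ab}=\rho_aE_b-\rho_bE_a-(D_a-D_b)E_aE_b .$$
Choosing $\chi=W_{ab}$ shows that $W_{ab}\approx0$.

The nonnegative solutions of the system $W_{ab}=0$ with $\sum_aE_a\le1$ are exactly $E_a=\rho_a/(D_a+x)$, $x\in[0,\infty]$. By compactness,
$$E_a\approx\rho_a/(D_a+x),\tag{20}$$
where $x$ is determined by $E$ as in Step 1.

**Step 4: the derivative in $\tau$.** Along (19),
$$-\frac2n\dot U(\sigma)=\frac{w^T\dot{\mathbf D}w-(w^T\dot{\mathbf D}v)(v\!\cdot\!w)/n+(w^T\mathbf Dv)(w^T\mathbf D^{-1}\dot{\mathbf D}v)/n}{w^T\mathbf Dw}.$$
For $\sigma=y$ this is $\approx0$, by (17) and (18). For a posterior sample, (18) shows that it is
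$$\approx\sum_a\dot D_a\Big[\nu_a-(1-E)q_a+\frac{q_a}{D_a}\sum_bD_bq_b\Big].$$
On the curve (20) we have $D_aq_a=xE_a$, and the bracket equals $E_a+xE\rho_a/D_a^2$. Here $xE$ is read as $1$ when $x=\infty$. The second term drops out by (17). Therefore
$$\partial_\tau F_n\approx G_\tau(\bar E).\tag{21}$$

**Step 5: integration.** Follow a path with $t(1)=t_1$ and $\dot t=-2G_\tau'(e_\tau)$, where $e_\tau\in[0,1]$ is chosen below. Put $s=2\int_0^1G_\tau'(e_\tau)\,d\tau\ge0$. By (21),
$$F_n(1,t_1)=i_\Theta(t_1+s)+\int_0^1\big[G_\tau(\bar E)-G_\tau'(e_\tau)\bar E\big]d\tau+\text{error}.\tag{22}$$
Average over $t_1\in[t,t+\varepsilon]$. If $\partial t(\tau)/\partial t_1\ge1$, the averaged error tends to zero. Both $F_n$ and $i_\Theta$ are $\frac12$-Lipschitz in $t$, so we may afterwards let $\varepsilon\to0$.

For the upper bound, take $e_\tau=e$ constant. Then $s=2\Psi_{\mathbf D}'(e)$. By concavity, the integral in (22) is at most $\Psi_{\mathbf D}(e)-se/2=\Psi_{\mathbf D}^*(s)$. These values of $s$ cover $[0,2\Psi_{\mathbf D}'(0)]$. Beyond that interval, $\Psi_{\mathbf D}^*=0$ and $i_\Theta$ increases. This proves the upper bound.

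For the lower bound, take $e_\tau=\bar E(\tau,t(\tau))$ and solve the resulting ODE backward from $\tau=1$. The backward velocity $2G_\tau'(\bar E)$ is bounded, nonnegative and nondecreasing in $t$. Hence $\partial t(\tau)/\partial t_1\ge1$.

By concavity, the integrand in (22) is at least $G_\tau(e)-G_\tau'(\bar E)e$ for every $e\in[0,1]$. The integral is therefore at least $\Psi_{\mathbf D}^*(s)$. ∎

## Appendix D. Proofs of Theorems 1 and 2

### D.1 Proof of Theorem 2

Replace $\eta$ by $r_n\eta/\sqrt n$, with $r_n$ from Lemma 3. This changes the joint law of the labels and the data by $O(|r_n-\sqrt n|)=o(1)$ in total variation. Since $y$ takes $2^n$ values, the mutual information changes by $o(n)$. We may therefore assume $I_{\rm sph}(\sqrt n)/n\to I_\infty$.

Choose a partition satisfying (15). By (16), $\mathrm{KL}(P_y\|L\bar P)\le\varepsilon n+o(n)$ for every $y\in\{\pm1\}^n$. Define $U$ and $Z$ as in Appendix C, with $J$ in place of $O^T\mathbf DO$. They describe the posterior for the channel $L\bar P$. The difference
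$$I(y;K,y_c,u)-\mathbb E[U(y)-\log Z]$$
is the expected relative entropy between the true posterior and this one. By the chain rule, it lies in $[0,\varepsilon n+o(n)]$.

Given $y$, the ranks of the $P_a$ and the norms $|P_ay|$, the tuple $(P_a)$ is uniform on one orbit of the rotations fixing $y$. The same holds for the spectral projections in model (3). In both models $|P_ay|^2/n\to\nu_a$.

Given the ranks, a rotation by an angle $o(1)$ therefore couples the two models so that $\|J-O^T\mathbf DO\|\to0$ in probability. This changes $U/n$ uniformly by $o(1)$. So Lemma 4 gives the limit of $\mathbb E[U(y)-\log Z]/n$.

It remains to compare $\Psi_{\mathbf D}$ with $\Psi$. The number $D_a$ is the $\nu$-average of $D$ over cell $a$. Both $D\log(D+t)$ and $D\log D-D\log(D+t)$ are convex in $D$. Jensen's inequality and (15) give $0\le\Psi-\Psi_{\mathbf D}\le\varepsilon$. Let $\varepsilon\to0$. ∎

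This also shows that $\Psi$ is continuous, concave and nondecreasing. Its derivative is
$$2\Psi'(E)=1/E-1-t,\tag{23}$$
where $t$ is the maximizer in its definition. By (12), $2\Psi'\le\Delta$. Hence $\Psi^*=0$ on $[\Delta,\infty)$, and all minimizers in Theorem 2 lie in $[0,\Delta]$.

### D.2 Proof of Theorem 1

Put $\theta=1-2\gamma$. Suppose a label has prior mean $Y$. Its expected variance after observing its noisy copy is
$$\psi(Y)=\frac{(1-\theta^2)(1-Y^2)}{1-\theta^2Y^2}.$$
The power series of $\psi$ shows that $\psi''\le-2(1-\theta^2)^2$. With $Y_s=\tanh(sy+\sqrt s\,g)$, we have $\operatorname{mmse}_\gamma(s)=\mathbb E\psi(Y_s)$.

**Uniqueness.** The function $2i_\gamma'=\operatorname{mmse}_\gamma$ is strictly increasing in $\gamma$. So if $\gamma<\gamma'$, every minimizer for $\gamma$ is at least every minimizer for $\gamma'$. Only countably many $\gamma$ can have two minimizers.

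**Stationarity.** Let $E_*=\operatorname{mmse}_\gamma(s_*)\in(0,1)$. The concave function $i_\gamma$ lies below its tangent at $s_*$. Hence $s_*$ minimizes $sE_*/2+\Psi^*(s)$, so $s_*=2\Psi'(E_*)$. By (23), $s_*=1/E_*-1-t_*$, where $t_*$ is the maximizer in $\Psi(E_*)$.

The best linear estimator in the scalar problem has error $1/(1+s_*+t_0)$. Thus $t_*\ge t_0>0$, and the first-order condition for $t_*$ is $\mathcal E(t_*)=E_*$. This proves (2).

**Reduction to a posterior mean.** Give the orientation the Haar prior. The Gram matrix of all the points is then sufficient for the features. The Bayes rule is invariant and has constant risk, so it is minimax.

Count the test point as one of $n$ samples, which does not affect any limit. Let $Y$ be the posterior mean of its label given $K$ and the *other* noisy labels. The optimal error is $(1-\mathbb E|Y|)/2$. Since $(1-\mathbb E|Y_s|)/2=\Phi(-\sqrt s)$, we must show that $\mathbb E|Y|\to\mathbb E|Y_{s_*}|$.

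**A slightly degraded experiment.** Let $h_2$ be the binary entropy. An observation of reliability $\vartheta$ carries information
$$\varphi_\vartheta(Y)=h_2\Big(\frac{1+\vartheta Y}2\Big)-h_2\Big(\frac{1+\vartheta}2\Big)=\sum_{j\ge1}\frac{\vartheta^{2j}(1-Y^{2j})}{2j(2j-1)}$$
about a label of prior mean $Y$. By this expansion, the constants and the $\varphi_\vartheta$ with $\vartheta\le\theta$ span a dense subspace of the even continuous functions on $[-1,1]$.

Fix $\varepsilon>0$. Choose $\vartheta_1,\dots,\vartheta_k\le\theta$ such that both $|\cdot|$ and $\psi$ are uniformly within $\varepsilon$ of $\operatorname{span}\{1,\varphi_{\vartheta_1},\dots,\varphi_{\vartheta_k}\}$. By further flips and erasures, we can degrade the labels to
$$\Theta=(1-\beta)\delta_\theta+\frac\beta k\sum_{j=1}^k\big(\alpha_j\delta_{\vartheta_j}+(1-\alpha_j)\delta_0\big).$$
Let $Y^-$ be the analogue of $Y$ for the degraded labels. It is a conditional expectation of $Y$. By exchangeability and the chain rule,
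$$\partial_{\alpha_j}\frac1nI(y;K,y_c)=\frac\beta k\,\mathbb E\varphi_{\vartheta_j}(Y^-).$$
The right side is nonincreasing in $\alpha_j$, because $\varphi_{\vartheta_j}$ is concave. So the information is concave in $\alpha_j$.

Set all $\alpha_j=1/2$. By concavity, the limit points of the derivative lie between the one-sided derivatives of the limit in Theorem 2. By the envelope theorem, these have the form $(\beta/k)\,\mathbb E\varphi_{\vartheta_j}(Y_s)$, with $s$ a minimizer for $\Theta$. All such minimizers tend to $s_*$ as $\beta\to0$. For small $\beta$ and all large $n$, therefore,
$$\big|\mathbb E|Y^-|-\mathbb E|Y_{s_*}|\big|\le3\varepsilon,\qquad|\mathbb E\psi(Y^-)-E_*|\le3\varepsilon.\tag{24}$$

**Little is lost by degrading.** Return to the original labels. The function $I(y;K,y_c,u)/n$ is concave in $t$, with slope $\mathbb E\psi(Y)/2$ at zero. Let $s_t$ be a minimizer in Theorem 2. Then
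$$\frac t2\liminf_n\mathbb E\psi(Y)\ge i_\gamma(s_t+t)-i_\gamma(s_t).$$
Since $s_t\to s_*$ as $t\to0$, we get $\liminf_n\mathbb E\psi(Y)\ge E_*$. Strong concavity of $\psi$ and (24) now give
$$(1-\theta^2)^2\,\mathbb E(Y-Y^-)^2\le\mathbb E\psi(Y^-)-\mathbb E\psi(Y)\le3\varepsilon+o(1).$$
Combine this with (24) and let $\varepsilon\to0$. ∎

## Appendix E. Proofs of the corollaries

### E.1 Proof of Corollary 1

Take Gaussian labels $y'$ and $u=\sqrt{t_0}\,y'+z$. The pairs $(y,y_c)$ and $(y',u/\sqrt{1+t_0})$ have the same limiting normalized Gram matrix. After a rotation of the samples, they differ by $o(\sqrt n)$. The two models can thus be coupled so that their vectors $w/n$ differ by $o(1)$ in probability.

In the Gaussian model, $w^T\eta/n$ and $(w^T\Sigma w)^{1/2}/n$ concentrate. To see this, approximate $f$ by polynomials and use the Poincaré inequality. Along a subsequence they converge to constants $a$ and $b$, with $b>0$ because $f>0$. The error of $w$ then tends to $\Phi(-a/b)$.

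For one more sample with Gaussian label $y_0'$, we have $w^Tx_0/n=ay_0'+bg+o(1)$. This statistic is a function of the enlarged Gram matrix and $u$. Combined with $u_0$, it estimates $y_0'$ with limiting squared error $1/(1+t_0+a^2/b^2)$. By (13) and exchangeability, this is at least $\mathcal E(t_0)$. Hence $a^2/b^2\le s_{\rm lin}$.

If $D$ is not constant, Cauchy–Schwarz shows that $1/\mathcal E(t)-1-t$ is strictly increasing. It is nonnegative at $t=0$. By (2) and $t_*\ge t_0$, we get $s_*\ge s_{\rm lin}>0$. For $s_*>0$ the scalar posterior mean is not linear, so $t_*>t_0$. Therefore $s_*>s_{\rm lin}$. ∎

### E.2 Proof of Corollary 2

Take $\Sigma=I-\eta\eta^T$ with $|\eta|^2=\Delta/(1+\Delta)$. Then $\rho$ is a Marchenko–Pastur law, and (1) gives
$$m_\nu=\frac{m+\Delta(1+zm)/\kappa}{1+\Delta},\qquad D(x)=\frac{1+\Delta}{1+\Delta x/\kappa}.$$
Let $\kappa\downarrow1$ and $\Delta\to\infty$. The density of $\rho$ is at most $Cx^{-1/2}$. So the law of $\log D$ converges in Wasserstein-1 distance to the law of $-\log x$ at $\kappa=1$. As $\log(D+t)$ is 1-Lipschitz in $\log D$, both $\Psi$ and $\Psi^*$ converge uniformly.

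In the limit, $\mathcal E(s+s^2)=(1+s)^{-2}$. This gives $\Psi(E)=\sqrt E-E/2$ and $\Psi^*(s)=1/(2+2s)$.

The minimizers in Theorem 1 are the maximizers of $\Gamma(s)=\log2-i_\gamma(s)-\Psi^*(s)$, and $\max\Gamma\ge\Gamma(\Delta)>0$. The inequality $h_2(q)\le2\sqrt{q(1-q)}\log2$ gives
$$\log2-i_\gamma(s)\le2\sqrt{\gamma(1-\gamma)}\,e^{-s/2}\log2 .$$
The right side is less than $1/(2+2s)$ whenever $s\ge4$ or $\gamma\le0.09$.

Fix $S$ with $\Phi(-\sqrt S)<\varepsilon$ and $e^{-S/2}<10^{-4}$. For $(\kappa,\Delta)$ close enough to the limit, three statements hold.

- For every $\gamma$, no maximizer lies in $[4,S]$.
- For $\gamma\le0.09$, no maximizer lies in $[0,S]$.
- For $\gamma\ge0.2$, no maximizer lies in $[S,\infty)$. Indeed, $h_2(0.2)>0.5004$ gives $\Gamma(0)>10^{-4}$.

The maximizers are monotone in $\gamma$, so they cross $[4,S]$ at a single $\gamma_c\in[0.09,0.2]$. Theorem 1 gives the claim outside a countable set of $\gamma$. Since $\mathcal R_n^*$ is nondecreasing in $\gamma$, the claim extends to every $\gamma\ne\gamma_c$. ∎
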